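# What Online Robust PCA Converges To

Claude

*Autonomous unpublished manuscript*

## Abstract

The Online Robust PCA (OR-PCA) algorithm of Feng, Xu and Yan was designed as a streaming solver for Principal Component Pursuit (PCP). Its analysis assumes that the basis $L_t$ stays bounded. We show that the basis diverges almost surely, and we determine what the algorithm computes instead. Whenever $L_t$ stays away from rank deficiency, it obeys a law that does not depend on the data distribution: $L_t^TL_t/\log t\to2\lambda_1I$. Its span approaches the stationary subspaces of a Huber loss in which neither the nuclear norm nor its weight $\lambda_1$ appears. Near a regular minimizer, the error is asymptotically an explicit multiple of $1/\log t$. In a $p$-dimensional sparse-error model that PCP solves exactly, OR-PCA started at the truth stays accurate for $\exp(\exp(cp))$ samples. Yet if the errors are large enough, it eventually loses the true subspace with probability one.

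## 1 Introduction

Principal Component Pursuit [2] separates a low-rank matrix from sparse errors of arbitrary size, but it needs all samples at once. OR-PCA [1] avoids this by factorizing the nuclear norm. It fits each new sample to a stored basis $L_t$, and then refits the basis by least squares. The main theorem of [1] asserts that $L_t$, if it has full rank, converges to a minimizer of the expected cost. The robustness of PCP is then said to carry over.

However, the expected cost has no minimizer. The penalty on the basis has weight $1/t$, while the penalty on the coefficients persists. In the limit it always pays to enlarge the basis and shrink the coefficients. Since the algorithm performs well in experiments, it is natural to ask what it actually computes.

Our starting point is a conservation law. If $A_t$ is the Gram matrix of past coefficients, then $\|L_t\|_F^2-2\lambda_1\log\det A_t$ converges on every bounded stream. A basis that keeps receiving information must therefore diverge.

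The main technical step is to show that the divergence is isotropic, without knowing beforehand that the subspace converges. Although it has no normalization step, OR-PCA orthogonalizes its own basis. At time $t$ it effectively penalizes a fitted sample $x$ by $\|x\|^2/(4\log t)$, whatever the value of $\lambda_1$. This vanishing penalty determines the limit, the rate, and the eventual loss of robustness.

## 2 Related Work

The surrogate method behind OR-PCA comes from Mairal et al. [3], and our Lemma 4 adapts their argument. That work and its extensions to outliers [4] and dependent data [5] constrain the dictionary to a compact set.

OR-PCA has no such constraint, but the proof of Theorem 3 in [1] assumes a bound on the basis. Mardani, Mateos and Giannakis [6] make compactness their assumption (A3). With complete observations, constant regularization and no forgetting, their Algorithm 1 is a special case of OR-PCA. Theorem 1 below shows that (A3) then fails for data with a nonsingular second moment, unless the basis vanishes. Shen, Xu and Li [7] treat a different algorithm with constrained coefficients, about which we make no claim. Lois and Vaswani [8] prove recovery guarantees for another online method. We know of no previous analysis of OR-PCA with unbounded iterates.

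Several ingredients have precedents. The recursive least-squares form resembles PAST [9], and the link between sparse error variables and the Huber loss is classical; see [10]. Summing leverages to a log-determinant is standard [11]. Scale symmetry yields conservation laws for gradient flows [12]. Diverging weights whose direction converges at rate $1/\log t$ occur in logistic regression [13]. Batch subspace M-estimators are known to be sensitive to very large outliers [14].

## 3 Problem Formulation

### 3.1 Notation

Samples lie in $\mathbb R^p$, and a basis is a matrix $L\in\mathbb R^{p\times k}$ with $k\le p$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\sigma_k$ for the $k$-th singular value. For a symmetric matrix $A$, the notation $A\asymp a$ means $caI\preceq A\preceq CaI$. Positive constants $c,C$ may change from line to line. Distances between subspaces are distances between their orthogonal projections.

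Fix $\lambda_1,\lambda_2>0$. The Huber function is
$$h(v)=\min_e\ \tfrac12\|v-e\|^2+\lambda_2\|e\|_1.$$
Its gradient $\psi$ clips each coordinate to $[-\lambda_2,\lambda_2]$. We assume the following throughout.

**Assumption A.** The samples are i.i.d., $\|z\|\le b$, and $\mathbb E[zz^T1_{\{\|z\|\le\lambda_2\}}]\succ0$.

The last condition holds, for example, if some component of the distribution has a positive density near the origin.

### 3.2 Objective Function Formulation

The batch problem of [1], for a matrix $Z$ of $n$ samples, is
$$\min_{X,E}\ \tfrac12\|Z-X-E\|_F^2+\lambda_1\|X\|_*+\lambda_2\|E\|_1.\tag{1}$$
The loss and expected cost of OR-PCA are
$$\ell(z,L)=\min_r\ h(z-Lr)+\tfrac{\lambda_1}2\|r\|^2,\qquad f(L)=\mathbb E\,\ell(z,L).\tag{2}$$
Let $r(z,L)$ be the minimizer, and put $y(z,L)=\psi(z-Lr(z,L))$ and $R(L)=\mathbb E[rr^T]$.

Neither objective is a suitable target. Halving $r$ gives $f(2L)\le f(L)-\frac38\lambda_1\operatorname{tr}R(L)$. By Lemma 1 below, $f(2L)<f(L)\le f(0)$ for $L\ne0$, so $f$ has no minimizer. As for (1), the matrix $Y=\lambda_1(ZZ^T)^{-1/2}Z$ has entries $O(n^{-1/2})$ almost surely. Hence $(X,E)=(Z-Y,0)$ satisfies the optimality conditions for large $n$. With fixed weights, (1) eventually performs ordinary PCA.

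The relevant objective is defined on $k$-dimensional subspaces:
$$H(U)=\mathbb E\min_{x\in U}h(z-x).$$
It is Lipschitz but need not be differentiable. We call $U$ *stationary* if, for some $C$,
$$H((I+\Delta)U)\le H(U)+C\|\Delta\|_F^2\quad\text{whenever }\|\Delta\|_F\le\tfrac12.\tag{3}$$
Where $H$ is differentiable, (3) forces its gradient to vanish.

## 4 Asymptotics of OR-PCA

We state the algorithm with a general initial state. Our $A_t$ is the matrix $A_t+\lambda_1I$ of [1].

> **Algorithm 1 (OR-PCA [1]).** Take $L_0\ne0$, $A_0\succ0$ and $B_0=L_0A_0$. For $t=1,2,\dots$:
> 1. Set $r_t=r(z_t,L_{t-1})$, $y_t=y(z_t,L_{t-1})$ and $e_t=z_t-L_{t-1}r_t-y_t$.
> 2. Set $A_t=A_{t-1}+r_tr_t^T$ and $B_t=B_{t-1}+(z_t-e_t)r_t^T$.
> 3. Set $L_t=B_tA_t^{-1}$.

Equivalently,
$$L_t=L_{t-1}+y_tr_t^TA_t^{-1}.\tag{4}$$
The cold start $A_0=\lambda_1I$, $B_0=0$ follows (4) from time 1 onward. In that case all $r_t$ are parallel and $L_t$ has rank at most one, so some rank condition is necessary. We express the full-rank hypothesis of [1] as the event
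$$\mathcal G=\{\liminf_t\sigma_k(L_t)>0\}.$$
Write $U_t=\operatorname{span}L_t$.

**Theorem 1.** *Almost surely, the following hold.*

*(a) The norm $\|L_t\|_F$ is nondecreasing, and*
$$(2\lambda_1-o(1))\log t\le\|L_t\|_F^2\le(2k\lambda_1+o(1))\log t.$$
*In particular, $\mathcal G$ always holds when $k=1$.*

*(b) On $\mathcal G$,*
$$\frac{L_t^TL_t}{\log t}\to2\lambda_1I,\qquad\|L_t\|_F^2=2k\lambda_1(\log t-\log\log t)+O(1).$$

*(c) On $\mathcal G$, the sequence $H(U_t)$ converges, and the limit points of $U_t$ form a connected set of stationary subspaces.*

To state the rate, fix a subspace $U_*$. Let $Q$ and $Q_\perp$ be orthonormal bases of $U_*$ and $U_*^\perp$. Parametrize nearby subspaces by $U(X)=\operatorname{span}(Q+Q_\perp X)$. For $\Theta\succeq0$, put
$$F(X,\Theta)=\mathbb E\min_a\ h\big(z-(Q+Q_\perp X)a\big)+\tfrac12a^T\Theta a.$$
Call $U_*$ a *regular minimizer* if $F$ is $C^2$ near $(0,0)$ and $F(X,0)=H(U(X))$ has zero gradient and positive definite Hessian $\mathcal H$ at $X=0$. Let $W(U)=\frac12\mathbb E\|x_U(z)\|^2$, where $x_U(z)$ is the best Huber fit to $z$ in $U$ of least norm.

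**Theorem 2** (Rate). *Let $U_*$ be a regular minimizer. Almost surely, if $\mathcal G$ holds and $U_*$ is a limit point of $U_t$, then $U_t=U(X_t)$ for large $t$, and*
$$(\log t)\,X_t\to-\tfrac12\mathcal H^{-1}\nabla W(U_*).$$

This limit involves neither $\lambda_1$ nor the initial state.

For $k>1$, the event $\mathcal G$ can be secured without knowing anything about the right subspace. A *burn-in of length $n$* skips step 3 for $t<n$, keeping $L_t=L_0$. Theorems 1 and 2 then apply from time $n$ onward.

**Theorem 3** (Full rank). *Suppose the values of $H$ at stationary subspaces form a Lebesgue-null set, as they do for every finitely supported distribution. Then there is $\sigma_0$ with the following property. For every $\sigma\ge\sigma_0$ and every $Q$ with $k$ orthonormal columns, the start $L_0=\sigma Q$ with a burn-in of length $n$ gives $\mathbb P(\mathcal G)\to1$ as $n\to\infty$.*

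The proofs in [1] use the exact update in step 3. The implementation there replaces it by one sweep of exact minimization over the columns of $L$. This does not restore convergence to a full-rank limit.

**Proposition 1** (One sweep). *For the one-sweep update, including the cold start, Theorem 1(b,c) and Theorem 2 hold with $\mathcal G$ replaced by $\mathcal G\cap\{\|L_t\|=O(t^{1/20})\}$.*

## 5 Proof Sketch

Complete proofs are in the supplementary material. The substitution $(L,r,A)\mapsto(L/\sqrt{\lambda_1},\sqrt{\lambda_1}\,r,\lambda_1A)$ turns Algorithm 1 into the same algorithm with $\lambda_1=1$. Thus $\lambda_1$ only affects the initial state, and **we take $\lambda_1=1$ in all lemmas and proofs**. Write $S=L^TL$, $S_t=L_t^TL_t$ and $R_t=R(L_t)$.

The proof of Theorem 1 has four steps: (I) we compare $R(L)$ with $S^{-1}$; (II) we find $\operatorname{tr}S_t$ from a conservation law; (III) we show that $A_t/t$ is close to $R_t$ on average; and (IV) we compute $\operatorname{tr}S_t^2$.

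**Lemma 1** (The fitting step). *We have $r=L^Ty$, $\|r\|\le b$, $\|y\|\le b$, $\|Lr\|\le C$ and $R(L)\succeq cS(I+S)^{-2}$. If $L$ has full rank, then*
$$rr^T\preceq CS^{-1},\qquad0\le f(L)-H(\operatorname{span}L)\le C\sigma_k(L)^{-2}.$$

**Lemma 2** (Conservation law). *For every deterministic stream with $\|z_t\|\le b$, the norm $\|L_t\|_F$ is nondecreasing. The sequence $\|L_t\|_F^2-2\log\det A_t$ has total variation at most $b^2\operatorname{tr}A_0^{-1}$.*

Since there is no compact parameter set, we need concentration on growing balls.

**Lemma 3** (Concentration). *Let $\varphi(z,L)$ be $\ell(z,L)$ or an entry of $rr^T$, with mean $\bar\varphi(L)$. For any adapted sequence $L_i$, with probability at least $1-Ce^{-ct^{1/3}}$,*
$$\Big|\sum_{i\le t}\big(\varphi(z_i,L_{i-1})-\bar\varphi(L_{i-1})\big)\Big|\le t^{2/3},\qquad\sup_{\|L\|\le t}\Big|\sum_{i\le t}\big(\varphi(z_i,L)-\bar\varphi(L)\big)\Big|\le t^{2/3}.$$

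For step (III), define
$$\mu_t=\frac1t\sum_{i=0}^{t-1}f(L_i)+12t^{-1/3},\qquad\gamma_t=\mu_t-f(L_t)-10t^{-1/3},\qquad\epsilon_t=\|tR_t^{1/2}A_t^{-1}R_t^{1/2}-I\|.$$

**Lemma 4** (Surrogate gap). *Suppose that the bounds of Lemma 3 hold at time $t$, that $\|L_t\|\le t$, and that any burn-in has ended. Then, for $\|L\|\le t$,*
$$f(L)+\frac1{2t}\sum_{i\le t}\|r_i-r(z_i,L)\|^2\le f(L_t)+\gamma_t+\frac1{2t}\|(L-L_t)A_t^{1/2}\|_F^2.\tag{5}$$
*Moreover,*
$$0\le\frac{\gamma_t}{t+1}\le\mu_t-\mu_{t+1},\qquad\epsilon_t\le2\beta_t+\beta_t^2,\quad\text{where }\ \beta_t^2=\frac{C(\gamma_t+t^{-1/3})}{\lambda_{\min}(A_t/t)}.\tag{6}$$

Hence $\mu_t$ converges and $\sum_t\gamma_t/t<\infty$ almost surely. On $\mathcal G$ we will have $A_t/t\succeq cI/\log t$. This is just enough to make $\epsilon_t$ vanish in logarithmic average.

In step (IV) we obtain $\operatorname{tr}S_t\sim2k\log t$ and $\operatorname{tr}S_t^2\sim4k\log^2t$. Together these force every eigenvalue of $S_t$ to be asymptotic to $2\log t$.

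## 6 Evaluation on Two Models

### 6.1 Slow Convergence

The limit in Theorem 2 can be nonzero. Take $p=2$, $k=1$ and $\lambda_1=\lambda_2=1$. Let $z=(8,4)$ with probability $\rho$, and let $z=(\frac45,\pm\frac35)$ with probability $(1-\rho)/2$ each. Let $\theta_t$ be the slope of $L_t$.

**Proposition 2.** *For all sufficiently small $\rho>0$ there are $\theta_*$ and $\kappa>0$ such that, whenever $\|L_0\|\ge8$ and $|\theta_0|\le\frac34$, almost surely*
$$\theta_t=\theta_*-\frac{\kappa+o(1)}{\log t}.$$

Here OR-PCA needs $\exp((\kappa+o(1))/\varepsilon)$ samples to settle within $\varepsilon$ of its own limit.

### 6.2 Sparse Gross Errors

Let $z=x+e$, where $x$ is bounded, is independent of $e$, and has $0$ in its support. The coordinates of $e$ are independent, and each is zero with probability $1-\rho<1$. Fix a set $J$ of coordinates. A nonzero $e_j$ is uniform on $[-1,1]$ if $j\in J$, and on $[-M,M]$ otherwise. These are uniform sparse errors as in the experiments of [1], with milder errors on $J$. Assumption A holds.

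**Theorem 4.** *For every $\varepsilon\in(0,\frac14)$ and all sufficiently large $M$, each stationary subspace $U$ has one of two properties:*

*(i) some nonzero $u\in U$ satisfies $\|u_J\|_1\le\varepsilon\|u\|_1$;*

*(ii) every $u\in U$ satisfies $\|u_J\|_1\ge(\frac12-\varepsilon)\|u\|_1$.*

A true subspace whose vectors carry about a quarter of their mass on $J$ is therefore excluded, however small $\rho$ is.

Now take $k=1$, $|J|=p/4$ and $x=v\mathbf 1$, where $v$ is uniform on $[-1,1]$ and $\mathbf 1$ is the all-ones vector. Take $\lambda_2=p^{-1/2}$, as in [1]. Measure the error by
$$d(L)=\min_a\|aL-\mathbf 1\|_1/p.$$

**Theorem 5.** *Let $0<\rho\le1/100$, and let $p$ be sufficiently large.*

*(a) Start from $L_0=\sqrt{\lambda_1}\,\mathbf 1$ and $A_0=p^2/\lambda_1$. For every $M$, with probability at least $1-8/p$,*
$$d(L_t)\le20/\sqrt p\quad\text{for all }t\le\exp(e^{p/500}).$$

*(b) If $M\ge M_0(p,\rho)$, then $\liminf_td(L_t)\ge1/5$ almost surely, from every initial state.*

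For comparison, minimize $\|X\|_*+p^{-1/2}\|E\|_1$ subject to $X+E=Z$ on the first $p$ samples. If $\rho$ is below an absolute constant, this recovers the clean matrix exactly with probability $1-O(p^{-10})$, for every $M$ [2, Theorem 1.1]. Thus OR-PCA does not inherit the robustness of PCP, although the failure can take doubly exponentially long to appear.

## 7 Conclusions

OR-PCA is a Huber subspace estimator with an implicit penalty of order $1/\log t$. Its basis diverges isotropically, its span can converge logarithmically slowly, and its resistance to gross errors can be temporary.

For $k>1$ we verified the full-rank event only for the initialization in Theorem 3. We have not proved that it holds from every full-rank start, or that the algorithm avoids saddle points of $H$. Variants with a forgetting factor are not covered.

# Supplementary Material

We write $\mathbb E_t$ for expectation given the first $t$ samples. We repeatedly use that a locally square-integrable martingale converges almost surely on the event that its conditional variances are summable. In arguments on $\mathcal G$, constants may depend on the sample path, and $t$ is large.

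## S1 Proof of Lemma 1

The identity $r=L^Ty$ is the optimality condition in (2). Comparison with $r=0$ gives $h(z-Lr)+\frac12\|r\|^2\le b^2/2$. Also,
$$h(v)\ge\tfrac12\|\psi(v)\|^2,\qquad\lambda_2\|v\|_1-\tfrac12p\lambda_2^2\le h(v)\le\lambda_2\|v\|_1.\tag{7}$$
These inequalities bound $r$, $y$ and $Lr$. They also bound every best Huber fit, which shows that $H$ is Lipschitz.

If $\|z\|\le\lambda_2$, the ridge residual $(I+LL^T)^{-1}z$ is not clipped, so $r=(I+S)^{-1}L^Tz$. Assumption A then gives the lower bound on $R(L)$.

For full-rank $L$, the bound $r^TSr\le C$ is equivalent to $rr^T\preceq CS^{-1}$. Dropping the ridge term gives $f\ge H$. Inserting the coefficients of a best Huber fit into (2) gives $f\le H+C\sigma_k^{-2}$. ∎

## S2 Proof of Lemma 2

Put $q_t=r_t^TA_t^{-1}r_t\in[0,1)$. By (4) and $L_{t-1}^Ty_t=r_t$,
$$\|L_t\|_F^2-\|L_{t-1}\|_F^2=2q_t+\|y_t\|^2\|A_t^{-1}r_t\|^2\ge0.\tag{8}$$
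The rank-one update formulas give $\det A_{t-1}/\det A_t=1-q_t$ and
$$\alpha_t:=\operatorname{tr}(A_{t-1}^{-1}-A_t^{-1})=\frac{\|A_t^{-1}r_t\|^2}{1-q_t}.$$
The increment of the sequence in the lemma is therefore
$$2\big(q_t+\log(1-q_t)\big)+\|y_t\|^2\|A_t^{-1}r_t\|^2.$$
The first term is nonpositive and at least $-q_t^2/(1-q_t)\ge-b^2\alpha_t$. The second lies in $[0,\|y_t\|^2\alpha_t]$. Finally, $\sum_t\alpha_t\le\operatorname{tr}A_0^{-1}$. ∎

## S3 Proof of Lemma 3

Each $\varphi$ is uniformly bounded, so the first estimate follows from Azuma's inequality.

The objective in (2) is 1-strongly convex in $r$. For bounded $r$, its gradient $r-L^T\psi(z-Lr)$ is $Ct$-Lipschitz in $L$ on $\{\|L\|\le t\}$. Hence $r(z,L)$ is $Ct$-Lipschitz there. The loss $\ell$ is $C$-Lipschitz in $L$ because $r$ and $\psi$ are bounded. Apply Hoeffding's inequality on a net of mesh $t^{-2}$, which has at most $(Ct)^{3pk}$ points. ∎

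## S4 Proof of Lemma 4

The quadratic
$$\Gamma_t(L)=\tfrac12\|(L-L_0)A_0^{1/2}\|_F^2+\sum_{i\le t}\Big(\tfrac12\|z_i-e_i-Lr_i\|^2+\tfrac12\|r_i\|^2+\lambda_2\|e_i\|_1\Big)$$
has gradient $LA_t-B_t$. Thus
$$\Gamma_t(L)=\Gamma_t(L_t)+\tfrac12\|(L-L_t)A_t^{1/2}\|_F^2.$$
At every step, including during a burn-in,
$$\Gamma_i(L_i)\le\Gamma_i(L_{i-1})=\Gamma_{i-1}(L_{i-1})+\ell(z_i,L_{i-1}).$$
So $\Gamma_t(L_t)\le\sum_{i\le t}\ell(z_i,L_{i-1})$. Strong convexity in $r$ gives
$$\Gamma_t(L)\ge\sum_{i\le t}\Big(\ell(z_i,L)+\tfrac12\|r_i-r(z_i,L)\|^2\Big).$$
Combining these relations with Lemma 3 proves (5).

Taking $L=L_t$ shows that $\gamma_t\ge0$. The definition of $\mu_t$ gives
$$\mu_t-\mu_{t+1}=\frac{\gamma_t-2t^{-1/3}}{t+1}+12\big(t^{-1/3}-(t+1)^{-1/3}\big)\ge\frac{\gamma_t}{t+1}.$$

For a unit vector $v$, apply the triangle inequality to the sequences $(v^Tr_i)_{i\le t}$ and $(v^Tr(z_i,L_t))_{i\le t}$. By (5) and Lemma 3,
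$$\Big|\sqrt{v^TA_tv/t}-\sqrt{v^TR_tv}\Big|\le\sqrt{2\gamma_t}+Ct^{-1/6}.$$
Hence every quotient $v^TR_tv/(v^TA_tv/t)$ is within $2\beta_t+\beta_t^2$ of 1. The eigenvalues of $tR_t^{1/2}A_t^{-1}R_t^{1/2}$ are such quotients. ∎

## S5 Proof of Theorem 1

**Part (a).** Since $A_t\preceq CtI$, Lemma 2 gives the upper bound. Also $\|L_t\|_F\ge\|L_0\|_F>0$, so Lemma 1 gives $\operatorname{tr}R_t\ge c/\log t$. By Lemma 3, $\operatorname{tr}A_t\ge ct/\log t$. As $A_t\succeq A_0$, we get $\det A_t\ge ct/\log t$. Lemma 2 now gives the lower bound.

**Part (b).** On $\mathcal G$, Lemma 1 gives
$$cS_t^{-1}\preceq R_t\preceq CS_t^{-1}.\tag{9}$$
By (a) and Lemma 3, $A_t\succeq c(t/\log t)I$. Lemma 2 then yields $\operatorname{tr}S_t\sim2k\log t$.

In (6) we have $\beta_t^2\le C(\gamma_t+t^{-1/3})\log t$. Since $\sum_t\gamma_t/t<\infty$, Kronecker's lemma gives $\sum_{t\le T}\beta_t^2/t=o(\log T)$. By Cauchy–Schwarz,
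$$\sum_{t\le T}\epsilon_t/t=o(\log T).\tag{10}$$

From (4), with $r=r_{t+1}$,
$$S_{t+1}-S_t=rr^TA_t^{-1}+A_t^{-1}rr^T+O(\|A_t^{-1}\|^2).\tag{11}$$
Therefore
$$\operatorname{tr}S_{t+1}^2-\operatorname{tr}S_t^2=4\operatorname{tr}(S_tR_tA_t^{-1})+\nu_{t+1}+O(t^{-2}\log^3t).$$
Here the martingale differences $\nu_{t+1}$ are bounded by $C\|S_t\|\|A_t^{-1}\|=O(t^{-1}\log^2t)$, so their sum converges.

The matrix $K_t=S_t^{1/2}R_t^{1/2}$ has bounded condition number by (9). Hence
$$\operatorname{tr}(S_tR_tA_t^{-1})=\operatorname{tr}\big(S_tK_t\,R_t^{1/2}A_t^{-1}R_t^{1/2}\,K_t^{-1}\big)=\frac{\operatorname{tr}S_t}{t}\big(1+O(\epsilon_t)\big).$$
Summing and using (10) gives $\operatorname{tr}S_T^2\sim4k\log^2T$. Consequently
$$\|S_T-2(\log T)I\|_F^2=(4k-8k+4k+o(1))\log^2T=o(\log^2T).$$

Now (9) and Lemma 3 give $A_t\asymp t/\log t$. Lemma 2 gives the expansion of $\|L_t\|_F^2$.

**Part (c).** By Lemma 1 and (b), $\|r_t\|=O((\log t)^{-1/2})$. Thus $\|L_{t+1}-L_t\|=O(\sqrt{\log t}/t)$, and $U_t$ moves by $O(1/t)$ per step. Its limit set is therefore connected.

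Lemma 1 gives $f(L_t)=H(U_t)+o(1)$, so $\gamma_t=\mu_\infty-H(U_t)+o(1)$. Suppose that $\gamma_t>2\delta>0$ infinitely often. Since $H$ is Lipschitz, the sequence $\gamma$ then exceeds $\delta$ on infinitely many intervals $[t,(1+c\delta)t]$. This contradicts $\sum_t\gamma_t/t<\infty$. Hence $\gamma_t\to0$ and $H(U_t)\to\mu_\infty$.

Finally, put $L=(I+\Delta)L_t$ in (5). Since $\|L_tA_t^{1/2}\|^2=O(t)$,
$$H((I+\Delta)U_t)\le H(U_t)+C\sigma_k(L_t)^{-2}+\gamma_t+C\|\Delta\|_F^2.\tag{12}$$
Passing to a limit point gives (3). ∎

## S6 Proof of Theorem 2

The subspace $U_*$ is an isolated stationary point, so $U_t\to U_*$ by Theorem 1(c). Write $L_t=(Q+Q_\perp X_t)N_t$, where $N_t=Q^TL_t$. Theorem 1(b) and $A_t\asymp t/\log t$ give
$$\Theta_t:=(N_tN_t^T)^{-1}=\frac{I+o(1)}{2\log t},\qquad D_t:=t(N_tA_tN_t^T)^{-1}\asymp1.$$

Put $a=N_tr_{t+1}$ and $y=y_{t+1}$. The vector $a$ is bounded and solves the minimization defining $F(X_t,\Theta_t)$. Freezing $a$ gives a smooth upper bound for $F(\cdot,\Theta_t)$ that touches it at $X_t$. This and the optimality condition for $a$ give
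$$\nabla_XF(X_t,\Theta_t)=-Q_\perp^T\mathbb E_t[ya^T],\qquad Q^Ty=\Theta_ta-X_t^TQ_\perp^Ty.$$
By (4),
$$X_{t+1}-X_t=(Q_\perp^T-X_tQ^T)(L_{t+1}-L_t)N_{t+1}^{-1}=\frac1t(Q_\perp^T-X_tQ^T)\,ya^TD_t+O(t^{-3/2}).$$

The right derivative of $F(X,\varepsilon I)$ at $\varepsilon=0$ is half the expected squared norm of the least-norm optimal coefficient. It equals $W(U(X))+O(\|X\|^2)$. Taylor expansion therefore gives
$$\nabla_XF(X_t,\Theta_t)=\mathcal HX_t+\frac{\nabla W(U_*)}{2\log t}+o\big(\|X_t\|+1/\log t\big).$$
Set $Y_t=X_t+\mathcal H^{-1}\nabla W(U_*)/(2\log t)$. Since $1/\log t$ has increments $O(1/(t\log^2t))$, we obtain
$$Y_{t+1}=Y_t-\frac1t\Big((\mathcal HY_t)D_t+o\big(\|Y_t\|+1/\log t\big)\Big)+\frac{\zeta_{t+1}}t,$$
with bounded martingale differences $\zeta_{t+1}$.

Let $\omega_t=(\log t)^2\langle Y_t,\mathcal HY_t\rangle$. Because $\mathcal H\succ0$ and $D_t\asymp1$,
$$\omega_{t+1}\le(1-c/t)\omega_t+o(1/t)+\nu_{t+1}.$$
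The $\nu_{t+1}=O(t^{-1}\log^2t)$ are martingale differences, which we set to zero when $U_t$ is outside the chart. Their sum converges. Thus $\tilde\omega_t=\omega_t+\sum_{i>t}\nu_i$ satisfies $\tilde\omega_{t+1}\le(1-c/t)\tilde\omega_t+o(1/t)$. It follows that $\limsup\tilde\omega_t\le0$, so $\omega_t\to0$. ∎

## S7 Proof of Theorem 3

For a finitely supported distribution, $H$ and its stationary set are semialgebraic. That set splits into finitely many connected smooth manifolds on each of which $H$ is smooth. By (3), $H$ is constant on each. So there are finitely many stationary values.

Now fix $\sigma\ge2$. Constants below do not depend on $\sigma$, $Q$ or $n$. All statements hold with probability tending to one as $n\to\infty$. In particular, the bounds of Lemma 3 hold for all $t\ge n$.

By the law of large numbers, $L_n$ tends to $L'=L_0+\mathbb E[yr^T]R(L_0)^{-1}$, with $r,y$ evaluated at $L_0$. Lemma 1 gives $\|L'\|\le C\sigma$ and $L_0^TL'=(\sigma^2+1)I$. Hence $\sigma^2I\preceq S_n\preceq C\sigma^2I$.

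Put $s_t=\sigma^2$ for $t\le n$ and $s_t=\sigma^2+2\log(t/n)$ for $t>n$. Let $\tau$ be the first $t\ge n$ with
$$\|S_t-S_n-2\log(t/n)I\|>s_t/2.$$
For $t<\tau$ we have $S_t\asymp s_t$ and $R_t\asymp1/s_t$. Since $s_i\le s_t\le s_i(1+2\log(t/i))$ for $1\le i\le t$, Lemma 3 gives $A_t\asymp t/s_t$ for $n\le t<\tau$. For these $t$, inequality (12) holds with a fixed constant $C_0$, and
$$\epsilon_t\le C\min\Big\{1,\sqrt{s_t(\gamma_t+t^{-1/3})}\Big\}.$$

Let $\mathcal V$ be the set of values of $H$ at subspaces satisfying (3) with constant $C_0$. It is compact and null. Given $\eta>0$, choose $\delta>0$ so that its $2\delta$-neighborhood has measure below $\eta$.

Recall that $\mu_t=H(U_t)+\gamma_t+O(\sigma^{-2}+t^{-1/3})$. By (12) and compactness, there is $\theta>0$ such that $\sigma\ge1/\theta$ and $\gamma_t\le\theta$ place $\mu_t$ within $\delta$ of $\mathcal V$. The corresponding intervals $[\mu_{t+1},\mu_t]$ have disjoint interiors and lie in the $2\delta$-neighborhood. By (6), the sum of $\gamma_t/(t+1)$ over these times is at most $\eta$. The sum of $1/t$ over the remaining times is at most $C/\theta$.

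For finite $T\le\tau$, Cauchy–Schwarz now gives
$$\sum_{n\le t<T}\epsilon_t/t\le C/\theta+Cs_T\big(\sqrt\eta+n^{-1/6}\big).$$

Before $\tau$, the leading part of (11) has conditional mean $(2I+O(\epsilon_t))/t$. Its martingale part, stopped at $\tau$, has variance $O(1/n)$, so it is uniformly $o(1)$ by Doob's inequality. The remainders also sum to $o(1)$. Thus
$$\|S_T-S_n-2\log(T/n)I\|\le C/\theta+Cs_T\big(\sqrt\eta+n^{-1/6}\big)+o(1).$$
Choose $\eta$ small and then $\sigma$ large, so that the right side is below $s_T/2$. Then $\tau=\infty$, which implies $\mathcal G$. ∎

## S8 Proof of Proposition 1

Put $\hat L_t=B_tA_t^{-1}$, $D_t=L_t-\hat L_t$ and $\|D\|_A=\|DA^{1/2}\|_F$. On the stated event, Lemmas 1 and 3 give $ct^{0.9}I\preceq A_t\preceq CtI$.

Consider a sweep that starts with error $D$ and changes column $j$ by $\delta_j$. It lowers $\|D\|_A^2$ by $\sum_jA_{jj}\|\delta_j\|^2$. Column $j$ of $DA$ equals $-\sum_{i\le j}A_{ij}\delta_i$, so
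$$\lambda_{\min}(A)\|D\|_A^2\le\|DA\|_F^2\le k\operatorname{tr}A\sum_jA_{jj}\|\delta_j\|^2.$$
Thus the sweep at time $t$ contracts this norm by a factor $1-ct^{-0.1}$. Since $(L_{t-1}-\hat L_t)A_t=D_{t-1}A_{t-1}-y_tr_t^T$,
$$\|D_t\|_{A_t}\le(1-ct^{-0.1})\big(\|D_{t-1}\|_{A_{t-1}}+Ct^{-0.45}\big).$$
Hence $\|D_t\|_{A_t}=O(t^{-0.35})$ and $\|D_t\|=O(t^{-0.8})$. It follows that
$$\hat L_t-\hat L_{t-1}=(y_t+D_{t-1}r_t)r_t^TA_t^{-1}=y_tr_t^TA_t^{-1}+O(t^{-1.7}).$$

Therefore $\hat L_t$ satisfies (8) up to $O(t^{-3/2})$. So $\|\hat L_t\|_F^2-2\log\det A_t$ converges, and $\|L_t\|^2=O(\log t)$. The increment formulas of S5 and S6, applied to $\hat L_t$, likewise acquire only errors $O(t^{-3/2})$.

In S4, center the first term of $\Gamma_t$ at $\hat L_0$. A sweep still satisfies $\Gamma_t(L_t)\le\Gamma_t(L_{t-1})$. So (5) holds up to $O(1/t)$, with $\hat L_t$ in its last term. These errors are negligible in every estimate of S4–S6, and the conclusions follow. ∎

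## S9 Proof of Proposition 2

Changing the sign of $L_0$ if necessary, assume that it lies in the cone $\mathcal K=\{w:|w_2|\le\frac34w_1\}$. We show that $L_t$ stays there. By step 2 of the algorithm, it suffices to check that $r\ge0$ and that the cleaned sample $w=Lr+y$ lies in $\mathcal K$.

For the two small samples, $w=z$ and $L^Tz>0$, so both conditions hold.

For $z=(8,4)$, write $L=l(1,\theta)$ and $Lr=a(1,\theta)$. Here $l\ge6.4$, because $\|L\|\ge8$. Since $L^T\psi(z)>0$, we have $a>0$. The optimality condition is $y_1+\theta y_2=a/l^2$. It rules out $y_1=-1$, so $a<9$, and then $y_1\le\frac34+9/6.4^2<1$. Hence $w_1=8$. Also $w_2=a\theta+\psi(4-a\theta)$ has absolute value at most $5.75$. So $w\in\mathcal K$.

Write $H=(1-\rho)H_1+\rho H_2$ as a function of the slope. The small samples give
$$H_1=\frac{9+16\theta^2}{50(1+\theta^2)},\qquad H_1'=\frac{7\theta}{25(1+\theta^2)^2}.$$
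Since $H_2$ is Lipschitz, every stationary slope in $[-\frac34,\frac34]$ is $O(\rho)$.

Near zero, the outlier has best fit $(8+\theta)(1,\theta)$ and loss $H_2=\frac72-8\theta-\frac12\theta^2$. The clipping pattern is locally constant, so $F$ is smooth. For small $\rho$ there is thus exactly one stationary slope $\theta_*$ in the cone. It is positive, and it is a regular minimizer.

For the small samples, the loss plus half the squared norm of the fit is constant. Differentiating the outlier's contribution gives
$$H'+W'=2\rho\,\theta(8+\theta)(4+\theta).$$
So $W'(\theta_*)>0$. Theorems 1 and 2 give the claim with $\kappa=W'(\theta_*)/(2H''(\theta_*))$. ∎

## S10 Proof of Theorem 4

Constants in this proof do not depend on $M$ or $U$. Suppose $U$ has neither property. Choose $u\in U$ with $\|u\|_1=1$ and $\|u_J\|_1<\frac12-\varepsilon$. Let $D$ be the coordinate projection onto $J$, and let $0<\tau\le\varepsilon$. Write a best fit to $z$ in $(I+\tau D)U$ as $w'=(I+\tau D)w$, with $w\in U$.

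For $j\in J$ we have $|z_j|\le C$, so $-\psi(z_j-w_j)w_j\ge\lambda_2|w_j|-C$. Convexity of $h$ gives
$$h(z-w')\ge h(z-w)+\tau\big(\lambda_2\|w_J\|_1-C\big).\tag{13}$$

The event $\|(e/M-u)_{J^c}\|_1\le\varepsilon/4$ has probability at least $(\rho\varepsilon/(8p))^p$. On this event,
$$\|z\|_1\ge M\big(\tfrac12+\tfrac34\varepsilon\big)-C,\qquad\|z-M(I+\tau D)u\|_1\le M\big(\tfrac12-\tfrac14\varepsilon\big)+C.$$
By (7), the best fit must then satisfy $\|w'\|_1\ge\varepsilon M-C$. Since (i) fails, $\|w_J\|_1\ge\varepsilon(\varepsilon M-C)/2$.

Taking expectations in (13) gives
$$H((I+\tau D)U)\ge H(U)+\tau(cM-C).$$
For large $M$, this contradicts (3) as $\tau\downarrow0$. ∎

## S11 Proof of Theorem 5

**Part (b).** If $\|u-\mathbf 1\|_1<p/5$, then $\|u\|_1<6p/5$, $\|u_J\|_1>p/20$ and $\|u_{J^c}\|_1-\|u_J\|_1>3p/10$. Hence
$$\tfrac1{24}<\|u_J\|_1/\|u\|_1<\tfrac38.$$
By Theorem 4 with $\varepsilon=1/24$, the line through $u$ is not stationary. Apply Theorem 1.

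**Part (a).** Put $\phi(L)=f(L)-\lambda_2\mathbb E\|e\|_1$. Choosing $r=v$ shows that $\phi(L_0)\le1$. We show that $\phi$ stays small, and then that small $\phi$ forces small error.

*The cost stays small.* Now $\|y_t\|\le1$ and $r_t^2\le S_{t-1}$. With $\alpha_t=A_{t-1}^{-1}-A_t^{-1}$, the proof of Lemma 2 gives
$$S_t\le p+1+2\log(A_t/A_0).\tag{14}$$
Therefore
$$\sum_tS_{t-1}\alpha_t\le\int_{A_0}^\infty\frac{p+1+2\log(a/A_0)}{a^2}\,da=\frac{p+3}{p^2}=:\omega.$$

Let $\Delta_t=L_t-L_{t-1}=r_ty_t(A_{t-1}^{-1}-\alpha_t)$ and $g_t=\mathbb E_{t-1}[r_ty_t]$. Then
$$\|\Delta_t\|^2\le\alpha_t,\qquad\|g_t\|^2\le S_{t-1},\qquad\mathbb E_{t-1}\langle g_t,\Delta_t\rangle\ge-S_{t-1}\mathbb E_{t-1}\alpha_t.$$
Freezing $r$ in (2), and using that $\psi$ is 1-Lipschitz, gives
$$\phi(L_t)\le\phi(L_{t-1})-\langle g_t,\Delta_t\rangle+\tfrac12S_{t-1}\alpha_t.$$
So $\phi(L_t)-\phi(L_0)$ is at most the sum of a martingale with variance at most $\omega$ and an increasing process with mean at most $3\omega/2$. By the inequalities of Doob and Markov, both stay at most $1/2$ with probability at least $1-7\omega\ge1-8/p$. On that event, $\phi(L_t)\le2$ for all $t$.

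*Small cost forces small error.* Suppose $d=d(L)\le1/20$ and $S\le e^{p/400}$. Choose $u=\mathbf 1+\xi\in\operatorname{span}L$ with $\|\xi\|_1=dp$. Let $\Omega$ be the support of $e$. By Hoeffding's inequality, $\beta:=\mathbb P(|\Omega|>p/20)\le e^{-p/400}$.

If $|\Omega|\le p/20$, then $\|u_\Omega\|_1\le\|u\|_1/8$. For any $w\in\operatorname{span}L$, put $q=v\mathbf 1-w$. Then $\|q\|_1\ge|v|dp$, and $q+v\xi$ is a multiple of $u$. Hence
$$\|q_\Omega\|_1\le\tfrac18\|q+v\xi\|_1+|v|\|\xi_\Omega\|_1\le\tfrac14\|q\|_1+|v|\|\xi_\Omega\|_1.$$
It follows that
$$\|z-w\|_1-\|e\|_1\ge\|q\|_1-2\|q_\Omega\|_1\ge|v|\big(dp/2-2\|\xi_\Omega\|_1\big).$$

If $|\Omega|>p/20$, we use that $h$ is 1-Lipschitz, which gives $\ell(z,L)\ge h(e)-\sqrt p-S/2$.

Since $\mathbb E|v|=\frac12$ and $\mathbb E\|\xi_\Omega\|_1=\rho dp$, these bounds and (7) yield
$$\phi(L)\ge\frac{\sqrt p\,d}2\Big(\frac{1-\beta}2-2\rho\Big)-\frac12-\beta\Big(\sqrt p+\frac S2\Big)\ge\frac{\sqrt p\,d}5-2.\tag{15}$$

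*Conclusion.* We have $A_t\le A_0+tS_t$, so (14) gives $S_t\le2p+4\log t+C$ with an absolute constant. This is at most $e^{p/400}$ for $t\le\exp(e^{p/500})$ and large $p$.

The optimal scalar $a$ in $d(L_{t-1})$ satisfies $\|aL_{t-1}\|_1\le2p$, so $|a|\le2\sqrt p$. Since $\|\Delta_t\|\le1/p$, we get $d(L_t)\le d(L_{t-1})+2/p$. Thus $d(L_{t-1})\le20/\sqrt p$ implies $d(L_t)\le1/20$. Then (15) and $\phi(L_t)\le2$ give $d(L_t)\le20/\sqrt p$. Induction from $d(L_0)=0$ completes the proof. ∎
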